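# Energy Balance and Its Breakdown in Wide Neural-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eguchi and Amaba showed that the variance ("energy") of the parameters of a three-layered neural-network with neural-tangent-kernel (NTK) parametrization is conserved as the width $m$ tends to infinity, for fixed data and a fixed time. We determine the range of validity of this law and its leading correction. For every non-negative Lipschitz activation, conservation lasts for any time $o(m)$, whatever the sample size $n$. For the ReLU and quasi-uniform inputs, we find a threshold which is sharp up to constants. If $n\le cm^{1/4}$, the energy is conserved for all time and all bounded labels. If $n\ge Cm^{1/4}$, there are bounded labels for which it grows linearly and gains a positive constant by a time of order $m$. Thus the horizon $o(m)$ is optimal. For $1\ll n\ll m^{1/4}$, we also show that the energy gained equals, to leading order, $\pi/m$ times the Dirichlet energy of the output.

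**Keywords:** Wide neural-networks · Energy conservation · Sharp threshold · Dirichlet energy

## 1 Introduction

Jacot et al. [6] described the training of a wide NTK-parametrized neural-network (NN) by a fixed kernel. Lee et al. [8] and Chizat et al. [2] explained this through the small displacement of the parameters. Eguchi and Amaba [5] then studied sums over all neurons. They found that the cumulative sum of the post-neuronal weights moves during training, whereas their variance tends to $1$ at each fixed time ([5, Theorem 2]). For fixed data, their proof bounds the change of this energy by $O(m^{-1/2})$.

This leaves three questions: how long conservation lasts, how many data it tolerates, and what the defect is. We answer them in the model of [5], with sharp answers for the ReLU. The answer to the second question cannot be read off from the kernel description. That description predicts a defect of order $n^2/m$, and hence conservation up to $n\asymp m^{1/2}$. In fact the worst-case defect passes from $O(m^{-1/2})$ to at least a positive constant while $n$ passes from $cm^{1/4}$ to $Cm^{1/4}$.

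## 2 Related Works

**Width Needed for Lazy Training.** For ReLU networks with frozen outer weights, Du et al. [4] and Song–Yang [12] control the whole training at widths $n^6\lambda^{-4}$ and $n^4\lambda^{-4}$, up to logarithms. Here $\lambda$ is the least eigenvalue of the Gram matrix. On an interval, Lai et al. [7] showed that the least eigenvalue is comparable to the smallest gap between inputs. With $\lambda\asymp1/n$, these widths become $n^{10}$ and $n^8$. We use the continuation argument of [4], and its counting of neurons which may switch, but need only width $Cn^4$. Arora et al. [1] bounded the displacement of the parameters by the kernel norm of the labels, which is a precursor of Theorem 3.

**Growth of the Parameters.** Du et al. [3] used homogeneity to show that differences of squared layer norms are conserved. Wojtowytsch–E [15] combined upper bounds on second moments with approximation theory to prove that training can be slow. Savarese et al. [11] related the weight norm of a univariate NN to the variation of its slope, and Lemma 6 uses this idea. Such arguments show that a network of bounded energy cannot fit rough labels. They leave open whether the flow gains energy or simply stalls, and Theorem 2 (ii) proves a gain. Its mechanism is related to the attraction of kinks to data points found by Williams et al. [14]. In a high-dimensional model, Montanari–Urbani [10] obtained growth of the weights at times of order $m$ by dynamical mean-field theory.

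## 3 Our Contribution

The network is
$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m b_j\sigma(z_j(x)),\qquad z_j(x)=a_jx+a_{0,j},$$
where $\sigma$ is non-negative and Lipschitz. We put $w_j=(a_j,a_{0,j})$, $\theta_j=(w_j,b_j)$ and $X=(x,1)$. For functions on the inputs, $\langle u,v\rangle=\frac1n\sum_i u(x_i)v(x_i)$, with norm $\|\cdot\|$.

Write $f_t=f(\cdot;\theta(t))$, $r(t)=f_t-y$ and $L(t)=\|r(t)\|^2$. Starting from $\theta(0)\sim\mathrm N(0,I_{3m})$, the flow $\dot\theta=-\frac12\nabla L$ reads
$$\dot\theta_j=-m^{-1/2}\langle r,\psi_j\rangle,\qquad \psi_j=(b_js_jX,\ \sigma(z_j)),\qquad s_j=\sigma'(z_j).\tag{1}$$
Where $\sigma'$ does not exist, $s_j$ may take any value in the Clarke subdifferential. Our results hold for every locally absolutely continuous solution.

The *energy* is the empirical variance
$$\mathcal E(t)=\frac1m\sum_j\big(b_j(t)-\bar b(t)\big)^2,\qquad \bar b=\frac1m\sum_jb_j,$$
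so that $\mathcal E(0)\to1$. We put $Y=1+\|f_0\|^2+m\bar b(0)^2$. For bounded inputs, $\mathbf E[Y]$ is bounded uniformly in $m$ and $n$.

We begin with an elementary statement in the full generality of [5].

**Theorem 1.** *Let the inputs and labels be bounded by a fixed constant.*

(i) *For all $m,n,T$, we have $\mathbf E[\sup_{t\le T}|\mathcal E(t)-\mathcal E(0)|]\le C(1+T)/m$.*

(ii) *For fixed data, $\sup_{t\ge0}|\mathcal E(t)-\mathcal E(0)|=O_{\mathbf P}(1/m)$.*

For the other theorems, let $\sigma(z)=\max(z,0)$. Fix $\Lambda\ge4$ and assume that the inputs are quasi-uniform:
$$-1=x_1<\dots<x_n=1,\qquad \frac1{\Lambda n}\le h_k:=x_{k+1}-x_k\le\frac\Lambda n.$$
"With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$, uniformly over the admissible $n$ and inputs. The following is our main result.

**Theorem 2.** *There are $c,C>0$, depending only on $\Lambda$, with the following properties.*

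(i) *If $n\le cm^{1/4}$, then w.h.p., simultaneously for all $y\in[-1,1]^n$ and all $t\ge0$,*
$$|\mathcal E(t)-\mathcal E(0)|\le CY\frac{n^2}m,\qquad |\theta(t)-\theta(0)|^2\le CYn^2,\qquad L(t)\le L(0)\mathrm e^{-ct/n^2}.$$

(ii) *If $n\ge Cm^{1/4}$, there is a deterministic $y\in[-1,1]^n$ such that w.h.p.*
$$\mathcal E(t)-\mathcal E(0)\ge c\,\frac tm\qquad\text{for all } C\sqrt m\le t\le cm.$$

Part (ii) also shows that the dependence on $T/m$ in Theorem 1 (i) is optimal in this range.

Below the threshold we can identify the defect. Let
$$D(g)=\sum_{k=1}^{n-1}\frac{(g(x_{k+1})-g(x_k))^2}{h_k}$$
be the Dirichlet energy of the linear interpolation of $g$.

**Theorem 3.** *If $n\to\infty$, $n=o(m^{1/4})$ and $y\in[-1,1]^n$, then*
$$\sup_{t\ge0}\Big|\mathcal E(t)-\frac\pi mD(f_t)-\mathcal E(0)\Big|=o_{\mathbf P}\Big(\frac{n^2}m\Big).$$

For equally spaced inputs and $y_i=(-1)^i$, the total gain is therefore $(2\pi+o_{\mathbf P}(1))n^2/m$. Hence the order in Theorem 2 (i) is attained.

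In [5], $b_j(t)$ is centered by its expectation. For a solution which is exchangeable in the neurons, that energy equals $\mathcal E(t)+(\bar b(t)-\mathbf E[\bar b(t)])^2$. The additional term is non-negative, and its mean is $O((1+t)/m)$ by Lemma 1 below. Thus [5, Theorem 2], with its own centering, extends to every $t=o(m)$ uniformly over bounded data, and this extension fails at $t=cm$.

The empirical standard deviations of $(a_j)$ and $(a_{0,j})$ change by at most $|\theta(t)-\theta(0)|/\sqrt m$. The proofs show that this tends to zero in each regime of conservation above.

The exponent $1/4$ has a geometric meaning. To fit labels which oscillate at scale $1/n$, the kinks $-a_{0,j}/a_j$ must travel about $n/\sqrt m$. This equals the spacing of the inputs when $m\asymp n^4$. Beyond that point the weights themselves have to grow.

## 4 Conclusion

For the ReLU and quasi-uniform inputs, we located the largest sample size for which energy is conserved for all time and all bounded labels. It has order $m^{1/4}$, with no logarithmic factor. Well below it, $\mathcal E-\pi D(f)/m$ is conserved to a higher order than the worst-case defect of $\mathcal E$. Above it, conservation can end at times of order $m$. We have not determined the critical constant, and the labels in Theorem 2 (ii) are constructed rather than random.

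## A Proof of Theorems 1, 2 and 3

Outside Theorem 1 and Lemma 1, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Lambda$ unless stated otherwise.

### A.1 Equipments About Gradient Flow

Put $K_tu=\frac1m\sum_j\psi_j(t)\cdot\langle u,\psi_j(t)\rangle$, $K=K_0$ and $\bar K=\mathbf E[K]$. Computing the mean squared Hilbert–Schmidt norm gives $\|K-\bar K\|_{\rm op}=O_{\mathbf P}(m^{-1/2})$, uniformly in $n$.

**Lemma 1.** *Almost everywhere, $\dot r=-K_tr$, $\dot L=-2|\dot\theta|^2$ and $\frac{\mathrm d}{\mathrm dt}|b|^2=-2\langle r,f_t\rangle$. Consequently*
$$|\theta(t)-\theta(s)|^2\le\tfrac12(t-s)(L(s)-L(t)),\tag{2}$$
$$m|\mathcal E(t)-\mathcal E(0)|\le2\int_0^t\|r\|(\|r\|+\|y\|)+2m\bar b(0)^2+2|\theta(t)-\theta(0)|^2.\tag{3}$$
*If $|\dot\theta|\ge\lambda\|r\|$ on $[0,T]$, then $\|r(t)\|\le \mathrm e^{-\lambda^2t}\|r(0)\|$ there, and $\int_0^T|\dot\theta|\le\|r(0)\|/\lambda$.*

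*Proof.* An absolutely continuous function has zero derivative almost everywhere on the preimage of a null set. Hence $\frac{\mathrm d}{\mathrm dt}\sigma(z_j)=s_j\dot z_j$ almost everywhere, and the identities follow from (1). The Cauchy–Schwarz inequality gives (2). For (3), use $m\mathcal E=|b|^2-m\bar b^2$ and $\sqrt m|\bar b(t)-\bar b(0)|\le|\theta(t)-\theta(0)|$. Finally, $-\frac{\mathrm d}{\mathrm dt}\|r\|=|\dot\theta|^2/\|r\|\ge\lambda|\dot\theta|\ge\lambda^2\|r\|$ while $r\neq0$. ∎

For the ReLU we use the partial sums $S_k(u)=\frac1n\sum_{i>k}u_i$ for $0\le k\le n$, and the differences $\Delta_kg=g_{k+1}-g_k$. Define
$$\|u\|_*=\max_k|S_k(u)|,\qquad \|u\|_-^2=|S_0(u)|^2+\frac1n\sum_{k\ge1}|S_k(u)|^2,$$
$$\|g\|_\sharp=|g_1|+n\max_k|\Delta_kg|,\qquad \|g\|_+^2=|g_1|^2+n\sum_k|\Delta_kg|^2.$$
Summation by parts gives
$$\langle u,g\rangle=S_0(u)g_1+\sum_{k=1}^{n-1}S_k(u)\Delta_kg,\tag{4}$$
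so $\|\cdot\|_-$ and $\|\cdot\|_+$ are dual. We have
$$\begin{gathered}\|u\|\le2n\|u\|_-,\qquad \|u\|_*^2\lesssim\|u\|\|u\|_-,\qquad \|g\|_+\lesssim n\|g\|,\\ \|g\|_\infty\lesssim\|g\|_+\le\|g\|_\sharp\lesssim\min(\sqrt n\|g\|_+,\ n^2\|g\|_*).\end{gathered}\tag{5}$$
The second inequality follows by telescoping $S_k^2$, and the others are immediate. Since $\|(x-x_k)_+\|_+\lesssim1$, we also have, with $X_k=(x_k,1)$,
$$\langle u,\mathbf 1_{x>x_k}X\rangle=S_k(u)X_k+O(\|u\|_-),\qquad \langle u,\mathbf 1_{x\le x_k}X\rangle=-S_k(u)X_k+O(\|u\|_-).\tag{6}$$
Lastly, $\mathbf E[(\Delta_kf_0)^2]\le h_k^2$, so $\mathbf E\|f_0\|_+^2\lesssim1$.

### A.2 Proof of Theorem 1

By (2), (3) and the monotonicity of $L$, we have $m|\mathcal E(t)-\mathcal E(0)|\le C(1+t)Y$. This is (i).

Part (ii) uses the usual lazy-training argument. Let $F\subset\mathbb R^n$ be the span of all vectors $(\sigma(ax_i+a_0))_i$, and let $r^F$ be the projection of $r$ onto $F$. Since $f_t\in F$ and $L-\|r^F\|^2$ is constant, the estimates of Lemma 1 hold with $r^F$ in place of $r$.

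The form $\mathbf E[\langle u,\sigma(z_1)\rangle^2]$ is positive definite on $F$. By the law of large numbers and the Lipschitz property, there is $\lambda>0$ such that, with probability tending to $1$,
$$|\dot b|\ge\big(2\lambda-Cm^{-1/2}|\theta(t)-\theta(0)|\big)\|r^F\|.$$
While the bracket is at least $\lambda$, Lemma 1 bounds the displacement by $\|r(0)\|/\lambda=O_{\mathbf P}(1)$. Hence, with probability tending to $1$, the bracket never reaches $\lambda$. Now (3) gives (ii). ∎

### A.3 Proof of Theorem 2 (i)

We must control the motion of the kinks in every gap. To avoid logarithmic losses, we estimate
$$u(t)=\int_0^tr(s)\,\mathrm ds$$
in a Hölder norm in time with values in $\|\cdot\|_*$. We choose a constant $C_1$ after Lemma 3, then a small $\varepsilon$, and then $c\le1$. The width is large in terms of these.

Put $\Theta_j=|\theta_j(0)|$, $\beta_j=\Theta_j/|w_j(0)|$ and
$$\chi_{ji}=\mathbf 1\big\{|z_j(x_i,0)|\le C_1\varepsilon n^{-1}\Theta_j\beta_j^{1/3}\big\}.$$
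Call neuron $j$ *exceptional* if $\beta_j>m^{1/5}$. Otherwise call it *settled* if all $\chi_{ji}$ vanish, and *unsettled* if not. Let $J_k$ be the set of neurons whose initial kink lies in $(x_k,x_{k+1})$.

**Lemma 2.** *If $n\le m^{1/4}$, the following hold w.h.p.*

- (G1) *Among the neurons with $\Theta_j\le2$ and $|b_j(0)|\ge1$, the number initially active exactly on $\{i>k\}$ is $\gtrsim m/n$ for $1\le k<n$, and $\gtrsim m$ for $k=0$.*
- (G2) *$\sum_j\Theta_j^2\lesssim m$, and $\sum_{j\in J_k}\Theta_j^2\lesssim m/n$ for all $k$.*
- (G3) *$\sum_j\Theta_j^2\beta_j^{1/3}\chi_{ji}\lesssim C_1\varepsilon m/n$ for all $i$.*
- (G4) *$\sum_{j\text{ exceptional}}\Theta_j^2\le m^{3/5}\log m$, and $\|f_0\|_+\le\log m$.*

*Proof.* The variables $\Theta_j$, $\beta_j$ and the direction of $w_j(0)$ are independent. The direction is uniform, and $\mathbf P(\beta_j>\lambda)\lesssim\lambda^{-2}$. Thus a summand in (G3) has mean $\lesssim C_1\varepsilon n^{-1}\mathbf E[\Theta_j^2\beta_j^{5/3}]\lesssim C_1\varepsilon/n$. The means in (G1) and (G2) also have the stated orders.

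All these summands have bounded variance. Chebyshev's inequality and a union bound give failure probability $O_\varepsilon(n^3/m)$. Markov's inequality gives (G4). ∎

We work on this event, which does not involve the labels.

**Proposition 1.** *For a sufficiently small $\gamma=\gamma(\Lambda)>0$, put $E(t)=\mathrm e^{-2\gamma t/n^2}$. The operator norms from $\|\cdot\|_\sharp$ to $\|\cdot\|_*$ satisfy*
$$\|\mathrm e^{-tK}\|\lesssim t^{-1}E(t),\qquad \|K\mathrm e^{-tK}\|\lesssim t^{-2}E(t),\qquad \Big\|\int_0^t\mathrm e^{-sK}\mathrm ds\Big\|\lesssim1.$$
*Moreover, $\|\mathrm e^{-tK}g\|_*\lesssim t^{-1/2}E(t)\|g\|_\infty$.*

*Proof.* For $v\in\mathbb C^n$, put $Q(v)^2=\frac1m\sum_j|\langle v,\psi_j(0)\rangle|^2$. Then $Q(v)\asymp\|v\|_-$. The lower bound uses (G1) and the threshold coordinate of $\psi_j$, and the upper bound uses (G2) and (6).

If $j\notin J_k$, then $|\Delta_k\psi_j(0)|\lesssim\Theta_j/n$. If $j\in J_k$, then $\Delta_k\psi_j(0)=(\operatorname{sign}(a_j)b_jX_k,0)+O(\Theta_j/n)$. Hence (6), (G1) and (G2) give
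$$n\Delta_k(Kv)=\nu_kS_k(v)+O(\|v\|_-),\qquad \nu_k=\frac nm|X_k|^2\sum_{j\in J_k}b_j(0)^2\asymp1.\tag{7}$$
Also $|(Kv)_1|\lesssim Q(v)$. In particular, $\|Kv\|_\sharp\lesssim\|v\|_*$.

We claim that
$$\|(\lambda+K)^{-1}g\|_*\lesssim\|g\|_\sharp\qquad\text{if }\lambda=0\text{ or }|\arg\lambda|\le3\pi/4.\tag{8}$$
For such $\lambda$ and $\alpha,\alpha'\ge0$, we have $|\lambda\alpha+\alpha'|\gtrsim|\lambda|\alpha+\alpha'$. Let $(\lambda+K)v=g$ with $\|g\|_\sharp=1$. Pairing with the complex conjugate of $v$ gives $Q(v)^2\lesssim\|v\|_-$, so $\|v\|_-\lesssim1$.

Put $W_k=S_k(v)-(1-k/n)S_0(v)$ and $z=n^2\lambda$. By (7),
$$z(2W_k-W_{k-1}-W_{k+1})+\nu_kW_k=O(1),\qquad W_0=W_n=0.$$
We use an exponential weight, as in the Combes–Thomas method. Fix $k_0$, and put
$$\ell=(1+|z|)^{1/2},\qquad p_k=\mathrm e^{-\eta|k-k_0|/\ell},\qquad B=\sum_kp_k\big(|W_k|^2+\ell^2|\Delta_kW|^2\big).$$
Multiply the equation by $p_k\overline{W_k}$ and sum by parts. Since $|\Delta_kp|\lesssim\eta p_k/\ell$, we get $B\lesssim\eta B+(\ell B/\eta)^{1/2}$. A small constant $\eta$ gives $B\lesssim\ell$. Therefore
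$$|W_{k_0}|^2\le\sum_k|\Delta_k(p|W|^2)|\lesssim B/\ell\lesssim1,$$
which proves (8).

It follows that $\lambda(\lambda+K)^{-1}=I-(\lambda+K)^{-1}K$ is uniformly bounded in the operator norm of $\|\cdot\|_*$ on the sector. Such a bound implies $\|K^p\mathrm e^{-tK}\|_{*\to*}\lesssim t^{-p}$ for $p=0,1,2$, with constants depending only on that bound [9, Proposition 2.1.1].

By (5) and (8), $\|K^{-1}\|_{*\to*}\lesssim n^2$, so $\|\mathrm e^{-tK}\|_{*\to*}\lesssim n^2/t$. The semigroup property then adds a factor $\mathrm e^{-3\gamma t/n^2}$ to the three estimates, for small $\gamma$. Composing with $K^{-1}$ and using (8) proves the first assertion.

For the last assertion, extend $g$ by zero and put $\tilde g_i=q^{-1}\sum_{l=0}^{q-1}g_{i+l}$, where $1\le q\le n$. Then
$$\|g-\tilde g\|_*\le(q/n)\|g\|_\infty,\qquad \|\tilde g\|_\sharp\lesssim(n/q)\|g\|_\infty.$$
For $t\ge1$, take $q=\lceil n/\sqrt t\rceil$ and apply the preceding bounds to the two parts. For $t\le1$, use $\|g\|_*\le\|g\|_\infty$. ∎

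Define the modulus
$$\omega(s,t)=\Big(\int_{s/n^2}^{t/n^2}\tau^{-2/3}\mathrm e^{-\gamma\tau}\mathrm d\tau\Big)^{3/4}.$$
It is bounded, and $\omega^{4/3}$ is additive over adjacent intervals. With $s'=s/n^2$ and $\bar h=\min(1,(t-s)/n^2)$,
$$\omega(s,t)\asymp\bar h^{3/4}(s'+\bar h)^{-1/2}\mathrm e^{-3\gamma s'/4}.\tag{9}$$
On an interval $[0,T]$, put $[u]_*=\sup_{s<t}\|u(t)-u(s)\|_*/\omega(s,t)$, and define $[\,\cdot\,]_\sharp$ likewise. The nonlinear remainder is
$$e(t)=r(t)-r(0)+Ku(t).$$

**Proposition 2.** *We have $[u]_*\lesssim n+n^{3/4}\log m+[e]_\sharp$, uniformly in $T$.*

*Proof.* This is a weighted form of the classical Hölder regularity argument for analytic semigroups [9, Chapter 4]. Measure time in units of $n^2$, put $G(\tau)=n^2\mathrm e^{-n^2\tau K}$, and extend $e$ by zero to negative times. Then
$$u(t)=\int_0^tG(\tau)r(0)\,\mathrm d\tau+\int_0^\infty G(\tau)e(t-\tau)\,\mathrm d\tau.$$
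Apply the last bound of Proposition 1 to $y$. For $f_0$, take the geometric mean of its first and last bounds, and use (5) and (G4). This gives
$$\|G(\tau)r(0)\|_*\lesssim(n+n^{3/4}\log m)\tau^{-3/4}\mathrm e^{-\gamma\tau}.$$
By (9), the first integral has the required seminorm.

The increment of the second integral between $t$ and $t+h$ is
$$\begin{aligned}&\Big(\int_0^hG\Big)\big(e(t+h)-e(t)\big)+\int_0^hG(\tau)\big(e(t+h-\tau)-e(t+h)\big)\mathrm d\tau\\&\qquad+\int_0^\infty\big(G(\tau+h)-G(\tau)\big)\big(e(t-\tau)-e(t)\big)\mathrm d\tau.\end{aligned}$$
The density defining $\omega$ decreases, so $\omega(t+h-\tau,t+h)\le(\tau/h)^{3/4}\omega(t,t+h)$. Thus the first two terms have norm $\lesssim[e]_\sharp\omega(t,t+h)$.

For the third term, put $\bar h=\min(h,1)$. We have $\omega((t-\tau)_+,t)^{4/3}\lesssim\tau(t+\tau)^{-2/3}\mathrm e^{-\gamma(t-\tau)}$. By (9), the norm of this term is at most a constant times $[e]_\sharp\omega(t,t+h)$ times
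$$\int_0^\infty\min\Big(\frac1\tau,\frac h{\tau^2}\Big)\max\big\{(\tau/\bar h)^{1/4},(\tau/\bar h)^{3/4}\big\}\mathrm e^{-\gamma\tau}\mathrm d\tau\lesssim1.\qquad∎$$

We return to the original time, and assume the following on $[0,T]$.

**(H)** We have $[u]_*\le\varepsilon\sqrt m/n$. Every neuron satisfies $|\theta_j(t)-\theta_j(0)|\le\Theta_j/4$. For every settled neuron, all $z_j(x_i,t)$ keep their initial strict signs.

Put $\kappa=n^{3/2}m^{-1/2}\log m$, which tends to $0$, and $v_j(t)=m^{-1/2}\langle u(t),\psi_j(0)\rangle$.

**Lemma 3.** *Under (H), the following hold for $s<t\le T$, with $\omega=\omega(s,t)$. The constants do not depend on $C_1$ or $\varepsilon$, provided that $\varepsilon$ is small in terms of $C_1$.*

- (a) $|\dot\theta|\gtrsim\|r\|_-\gtrsim\|r\|/n$.
- (b) *For every neuron, $\int_s^t|\dot\theta_j|\lesssim\kappa\Theta_j\omega$.*
- (c) *For settled neurons, $\theta_j(t)-\theta_j(s)=-(v_j(t)-v_j(s))+O(\kappa\varepsilon\Theta_j\omega/n)$.*
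- (d) *For non-exceptional neurons, $|\theta_j(t)-\theta_j(s)|\lesssim\varepsilon\Theta_j\beta_j^{1/3}\omega/n$.*

*Proof.* (a) By (G3) and (G4), at least half of each group in (G1) is settled. These neurons have $|b_j(t)|\ge1/2$ and $\dot a_{0,j}=-m^{-1/2}b_jS_k(r)$. This proves (a). If $\gamma$ was chosen small enough, Lemma 1 now gives
$$\|r(t)\|\le \mathrm e^{-\gamma t/n^2}\|r(0)\|,\qquad \int_0^T\|r\|_-\lesssim n\|r(0)\|,\qquad \int_s^T\|r\|_-^2\lesssim L(s).\tag{10}$$

(b) By (5) and (10), $\int_s^T\|r\|_*^4\lesssim L(s)^2$. Apply Hölder's inequality on successive intervals of length at most $n^2$, and use (9). This yields
$$m^{-1/2}\int_s^t\|r\|_*\lesssim\kappa\omega.\tag{11}$$
If $w_j\ne0$, then $s_j$ is monotone in $x$, so (4) gives $|\dot\theta_j|\lesssim m^{-1/2}\Theta_j\|r\|_*$. Almost everywhere on $\{w_j=0\}$ we have $\dot\theta_j=0$. Hence (b) follows.

(c) Let $I$ be the indicator of a half-line of inputs, and define the matrix $M_I(t)$ by
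$$M_I(t)(w,b)=m^{-1/2}\langle u(t),I\,(bX,w\cdot X)\rangle.$$
By (4) and (H), its increments are $O(\varepsilon\omega/n)$. Integration by parts and (b) give
$$\int_s^t\dot M_I\theta_j=(M_I(t)-M_I(s))\theta_j(0)+O(\kappa\varepsilon\Theta_j\omega/n).\tag{12}$$
While a neuron has the constant activation pattern $I$, it satisfies $\dot\theta_j=-\dot M_I\theta_j$. This proves (c).

(d) Homogeneity gives $\frac{\mathrm d}{\mathrm dt}|w_j|=-m^{-1/2}b_j\langle r,\sigma(z_j)\rangle/|w_j|$. By (10), $|w_j|$ changes by at most $O(\Theta_jm^{-1/4}\log m)$. Since $\beta_j\le m^{1/5}$, we have $|w_j(t)|\asymp|w_j(0)|$.

Divide time into *stages*, ending a stage when $w_j/|w_j|$ has moved a distance $c_0/n$ from its value at the start. For a small constant $c_0$, at most one of the values $z_j(x_i)$ vanishes during a stage. We claim that, for $s,t$ in the same stage,
$$|\theta_j(t)-\theta_j(s)|\lesssim\varepsilon\Theta_j\omega(s,t)/n.\tag{13}$$
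If no value vanishes, this follows from (12). Otherwise let $i$ be the index concerned, and let $I$ be the pattern at the other inputs, with $I(x_i)=0$. Then
$$\dot\theta_j=-\dot M_I\theta_j-\frac{r_i}{n\sqrt m}\big(b_js_j(x_i)X_i,\ \sigma(z_j(x_i))\big).$$
During the stage, $|z_j(x_i)|\lesssim\Theta_j/n$. Also $|r_i|/n\le2\|r\|_*$. Hence (11) and (12) prove (13) for $b_j$, and (12) proves it for the component of $w_j$ orthogonal to $X_i$.

The remaining component is $z_j(x_i)$. It suffices to bound its increments before its first zero and after its last zero in $[s,t]$. On these intervals the pattern is constant, so (12) applies. This proves (13).

During a completed stage, $w_j$ moves by $\gtrsim\Theta_j/(n\beta_j)$. By (13), that stage has $\omega\gtrsim1/\beta_j$. Since $\omega^{4/3}$ is additive and bounded, there are $O(\beta_j^{4/3})$ stages. Summing (13) over them with Hölder's inequality proves (d). ∎

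We fix $C_1$ so large that, by (d), a non-exceptional neuron with $\chi_{ji}=0$ satisfies $|z_j(x_i,t)-z_j(x_i,0)|\le|z_j(x_i,0)|/2$.

**Lemma 4.** *Under (H), $[e]_\sharp\lesssim\varepsilon^2\sqrt m/n$.*

*Proof.* We have $e=m^{-1/2}\sum_je_j$, where
$$e_j(t)=b_j(t)\sigma(z_j(t))-b_j(0)\sigma(z_j(0))+\psi_j(0)\cdot v_j(t).$$
At an input where the sign of $z_j$ is constant, $e_j(t)=\mathbf 1_{z_j>0}X\cdot P_j(t)$, with
$$P_j(t)=b_j(t)w_j(t)-b_j(0)w_j(0)+b_j(0)v_j^w(t)+v_j^b(t)w_j(0).$$
Here $v_j=(v_j^w,v_j^b)$ has increments $O(\varepsilon\Theta_j\omega/n)$. Fix $k,s,t$, put $g_j=e_j(t)-e_j(s)$, and let $d_j=(|g_j(x_1)|+n|\Delta_kg_j|)/\omega$.

For a settled neuron, the leading terms in $P_j(t)-P_j(s)$ cancel by Lemma 3 (b) and (c). Thus
$$d_j\lesssim\kappa\varepsilon n^{-1}\Theta_j^2(1+n\mathbf 1_{j\in J_k}).$$

An unsettled neuron with $\chi_{jk}=\chi_{j,k+1}=0$ is not in $J_k$, because $|z_j|$ increases away from the kink. Its signs at $x_k$ and $x_{k+1}$ are therefore equal and constant. By Lemma 3 (d), every unsettled neuron satisfies
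$$d_j\lesssim\varepsilon n^{-1}\Theta_j^2\beta_j^{1/3}(1+n\chi_{jk}+n\chi_{j,k+1}).$$

For an exceptional neuron, Lemma 3 (b) gives $d_j\lesssim(n\kappa+1)\Theta_j^2$.

By (G2)–(G4), and since each unsettled neuron has $\sum_i\chi_{ji}\ge1$,
$$\frac nm\sum_jd_j\lesssim\kappa\varepsilon+\varepsilon^2+(n^2\kappa+n)m^{-2/5}\log m.$$
The last term is $O(m^{-1/40}\log^2m)$, which proves the lemma. ∎

Proposition 2 and Lemma 4 give, under (H),
$$[u]_*\lesssim n+n^{3/4}\log m+\varepsilon^2\sqrt m/n.$$
Choose $\varepsilon$ small, then $c^2$ small compared with $\varepsilon$. For $n\le cm^{1/4}$ and large $m$, we obtain $[u]_*\le\varepsilon\sqrt m/(2n)$. The other conditions of (H) also hold with a strict margin, by Lemma 3 (b) and the choice of $C_1$.

Since $u$ is $C^1$, its seminorm is continuous in $T$ and tends to zero as $T\downarrow0$. Hence (H) holds for all $T$. Lemma 3 (a) and Lemma 1 with $\lambda\asymp1/n$ finish the proof. ∎

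### A.4 Proof of Theorem 2 (ii)

Put $\Gamma(t)=\|y\|^2-L(t)=2\langle y,f_t\rangle-\|f_t\|^2$. This function is non-decreasing, and
$$\frac{\mathrm d}{\mathrm dt}|b|^2=2\big(\Gamma(t)-\langle y,f_t\rangle\big).\tag{14}$$
We construct labels for which $\Gamma$ soon exceeds every value that $\langle y,f\rangle$ can take near the initialization.

Let $A$ be a large constant, assume $n\ge A^2m^{1/4}$, and put
$$N=\lceil Am^{1/4}\rceil,\quad H=2/N,\quad \xi_l=-1+lH,\quad \varrho=H/A,\quad q=\lceil n\varrho\rceil,\quad \zeta=2\Lambda/A.$$
Note that $n\varrho\ge1$. For $0<l<N$, take the uniform distributions on the $q$ nearest inputs below $\xi_l$ and on the $q$ nearest inputs in $[\xi_l,1]$. Let $\nu_l$ be their mixture with mean $\xi_l$. It is supported within distance $\zeta H$ of $\xi_l$.

Let $\tau_l=(-1)^l$ for $2\le l\le N-2$, and $\tau_l=0$ otherwise. Define
$$y_i=n\varrho\sum_l\epsilon_l\nu_l(\{x_i\}),\qquad \epsilon_l=\tfrac14(\tau_{l-1}-2\tau_l+\tau_{l+1}).$$
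Then $|y_i|\le1$, and $|\epsilon_l|=1$ for $3\le l\le N-3$. For a standard Gaussian vector $(a,a_0,b)$, put
$$M=\mathbf E\big[|ab|\mathbf 1_{|a_0|<|a|}\big],\qquad p=\varrho H\sqrt m\,M/4.$$
We have $p\to M/A^3$. Set $t_0=\log m$. W.h.p., each of $\max_j\Theta_j$, $\|f_0\|_+$ and $\sqrt m|\bar b(0)|$ is at most $\log m$, and we assume this.

**Lemma 5.** *For $t\le t_0$, we have $|\theta_j(t)-\theta_j(0)|\le\rho\Theta_j$, where $\rho=Cm^{-1/2}\log^2m$. Moreover, $\Gamma(t_0)\ge-o_{\mathbf P}(1)$.*

*Proof.* The first statement follows from $|\dot\theta_j|\lesssim m^{-1/2}|\theta_j|\|r(0)\|$. A sign can therefore change only if $|z_j(x_i,0)|\le2\rho\Theta_j$. This event has probability $O(\rho)$ and is independent of $\Theta_j$. Thus
$$\sup_{t\le t_0}\frac1m\sum_j\|\psi_j(t)-\psi_j(0)\|^2=O_{\mathbf P}(\rho),\qquad \sup_{t\le t_0}\|K_t-\bar K\|_{\rm op}=O_{\mathbf P}(\sqrt\rho).$$
By Duhamel's formula, $r(t_0)=\mathrm e^{-t_0\bar K}(f_0-y)+o_{\mathbf P}(1)$ in norm.

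For every $n$, the threshold coordinate of $\psi_j$ gives $\langle v,\bar Kv\rangle\gtrsim\|v\|_-^2$. Hence
$$\|\mathrm e^{-t_0\bar K}f_0\|^2\le\|\mathrm e^{-2t_0\bar K}f_0\|_-\|f_0\|_+\lesssim t_0^{-1/2}\|f_0\|_+^2=o_{\mathbf P}(1).$$
Since $\|\mathrm e^{-t_0\bar K}y\|\le\|y\|$, the lemma follows. ∎

**Lemma 6.** *There is $\eta>0$ such that, for large $A$, w.h.p. for all $t_0\le t\le\eta m$,*
$$\langle y,f_t\rangle\le1.01p,\qquad \Gamma(t)\le2.02p,\qquad \|f_t\|^2\le3p.$$

*Proof.* Let $g(x)=\sigma(ax+a_0)$. We have $\int g\,\mathrm d\nu_l=g(\xi_l)$ except for at most one $l$, where the error is at most $|a|\zeta H$. The second differences of $g(\xi_l)$ are non-negative and sum to at most $|a|H$. Both the error and the second differences vanish if $|a_0|\ge|a|$. Summation by parts gives
$$\langle y,f_t\rangle\le\varrho H\sqrt m\Big(\frac14+\zeta\Big)\frac1m\sum_j|a_jb_j|\mathbf 1_{|a_{0,j}|<|a_j|}.$$
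Majorize the summand by
$$F(a,a_0,b)=|b|\min\big\{|a|,\ ((1+\alpha)|a|-|a_0|)_+/\alpha\big\},$$
and fix $\alpha>0$ such that $\mathbf E[F]\le1.001M$. We have $|F(\theta)-F(\theta')|\lesssim(|\theta|+|\theta'|)|\theta-\theta'|$. By (2) and Lemma 5, $|\theta(t)-\theta(0)|^2\le2\eta m$. The average is therefore at most $1.002M+O(\sqrt\eta)$ w.h.p.

This proves the first bound for small $\eta$ and large $A$. The other two follow from the definition of $\Gamma$ and Lemma 5. ∎

**Proposition 3.** *For a large constant $R$, and then for large $A$, we have $\Gamma(t_1)\ge1.61p$ w.h.p., where $t_1=t_0+2RA\sqrt m$.*

*Proof.* For fixed $R$, we write $\delta$ for deterministic positive quantities which tend to zero when first $m\to\infty$ and then $A\to\infty$.

*Step 1: Discarding a few nodes and neurons.* For even $l\in[3,N-3]$, put $V_l(t)=\varrho^{-1}\langle|f_t|,\mathbf 1_{|x-\xi_l|<H}\rangle$. By the Cauchy–Schwarz inequality and Lemma 6, the average of $V_l(t)^2$ over $l$ is $\lesssim A^2p\lesssim1/A$. Thus all but a fraction $\delta$ of these nodes satisfy
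$$\frac1{A\sqrt m}\int_{t_0}^{t_1}V_l\le\delta.\tag{15}$$
We retain only such nodes.

The squared path lengths of the neurons on $[0,t_1]$ sum to at most $t_1L(0)/2$. We discard the neurons whose path length exceeds $m^{-1/20}$. Their contribution to $\frac1m\sum_jb_j(0)^2$ is $O_{A,R}(m^{-2/5}\log^4m)=o(H)$.

*Step 2: Velocities in two adjacent cells.* Fix a retained $l$, put $\Xi=(\xi_l,1)$, and consider the cells
$$I_-=(\xi_{l-1}+\zeta H,\ \xi_l-\zeta H),\qquad I_+=(\xi_l+\zeta H,\ \xi_{l+1}-\zeta H).$$
The labels vanish on them. We treat neurons with $a_j>0$; for $a_j<0$, reverse the half-lines and the signs. Define
$$g_\pm(t)=\frac{\langle f_t,\mathbf 1_{x>\xi_l}X\cdot\Xi\rangle-\langle y,\mathbf 1_{x>\xi_l\pm H/2}X\cdot\Xi\rangle}{\varrho|\Xi|^2}.$$
Since $\nu_l$ has mean $\xi_l$, we have $|g_+-g_-|=1$. While the kink of neuron $j$ lies in $I_\pm$,
$$\dot w_j\cdot\Xi=-m^{-1/2}b_j\varrho|\Xi|^2\big(g_\pm+O(V_l)\big).\tag{16}$$
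Put $g=\max(|g_+|,|g_-|)\ge1/2$ and
$$\alpha_\pm(t)=\frac{|\Xi|^2}{A\sqrt m}\int_{t_0}^tg_\pm,\qquad \mu(t)=\frac{|\Xi|^2}{A\sqrt m}\int_{t_0}^tg.$$
The function $\mu$ reaches $R$ at some time $t_*\le t_1$. On $[t_0,t]$, the range of $\alpha_\pm$ contains $0$ and has length at most $\mu(t)$.

*Step 3: Counting the neurons which remain.* Write $I_\pm=(x',x'')$. Up to time $t_*$, and until it leaves this cell, a retained neuron satisfies
$$|z_j(x,t)-z_j(x,0)+Hb_j(0)\alpha_\pm(t)|\le\delta H(1+|b_j(0)|),\qquad x\in\{x',x''\}.$$
This follows by integrating (16), using (15), Lemma 5 and the bound $m^{-1/20}$ on the changes of $a_j$ and $b_j$. Hence the neuron stays in the cell up to time $t$ if its initial value satisfies
$$ax'+a_0-Hb\alpha<-\delta H(1+|b|),\qquad ax''+a_0-Hb\alpha>\delta H(1+|b|)$$
at both endpoints $\alpha$ of the range of $\alpha_\pm$ on $[t_0,t]$.

These conditions define a set $\mathcal C\subset\mathbb R^3$ which is an intersection of eight half-spaces. Given $(a,b)$, they allow an interval of values of $a_0$, inside $(-ax'',-ax')$, of length at least
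$$H\big((1-2\zeta)a-|b|\mu(t)-2\delta(1+|b|)\big)_+.$$
Let $\varphi$ be the standard normal density. The Gaussian integral of $b^2\mathbf 1_{\mathcal C}$ is then at least $H(k(\xi_l,\mu(t))-\delta)$, where
$$k(x,\mu)=\mathbf E\big[b^2(a-|b|\mu)_+\varphi(ax)\big].$$

The set $\mathcal C$ depends on the trajectory, so we need a uniform law of large numbers. For a Vapnik–Chervonenkis class of functions with a square-integrable envelope, empirical means converge uniformly at rate $O_{\mathbf P}(m^{-1/2})$ [13, Theorems 2.6.7 and 2.14.1]. This applies to $b^2$ times the indicator of an intersection of eight half-spaces, and $m^{-1/2}=o(H)$.

Also $|b(t)-b(0)|^2=o(mH)$ by (2). The triangle inequality in $\ell^2$ now shows that w.h.p., simultaneously for all retained cells and all $t_0\le t\le t_*$,
$$\frac1m\sum_{j\text{ remaining in }I_\pm}b_j(t)^2\ge H\big(k(\xi_l,\mu(t))-\delta\big)_+.\tag{17}$$

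*Step 4: Dissipation.* Put $c_*=2\sqrt2-2>0.828$. For $s\ge0$ we have $s^2+(1-s)_+^2\ge c_*s$. For $s\le1$, this is $(\sqrt2s-1)^2\ge0$. Apply it to $s=(g-CV_l)_+$ and use $\min|g_\pm|\ge1-g$. We get
$$\sum_\pm(|g_\pm|-CV_l)_+^2\ge c_*g-5CV_l.$$
Combine this with (15)–(17), and change variables from $t$ to $\mu$. The neurons with $a_j>0$ in the two cells contribute at least
$$\varrho H^2\sqrt m\Big(c_*\int_0^Rk(\xi_l,\mu)\,\mathrm d\mu-\delta\Big)$$
to $\int_{t_0}^{t_1}|\dot\theta|^2$. The same holds for $a_j<0$. The cells are disjoint and the even nodes have spacing $2H$, so
$$\int_{t_0}^{t_1}|\dot\theta|^2\ge\frac{4p}M\Big(c_*\int_{-1}^1\!\int_0^Rk(x,\mu)\,\mathrm d\mu\,\mathrm dx-\delta\Big).$$
As $R\to\infty$, the double integral tends to $\frac14\int_{-1}^1\mathbf E[|b|a^2\varphi(ax)]\,\mathrm dx=M/4$. For large $R$ and then large $A$, the right-hand side is at least $0.81p$. Hence $\Gamma(t_1)\ge1.62p-o_{\mathbf P}(1)$ by Lemmas 1 and 5. ∎

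Fix such $R$ and $A$. For $t_1\le t\le\eta m$, Eq. (14), Lemma 6 and Proposition 3 give $\frac{\mathrm d}{\mathrm dt}|b|^2\ge1.2p$. Also $L(t_1)-L(t)\le0.41p$, so (2) gives
$$m\bar b(t)^2\le2m\bar b(t_1)^2+0.41p\,(t-t_1).$$
W.h.p. $L(t_0)\le2$. Applying (2) on $[0,t_0]$ and $[t_0,t_1]$, and then (3), we find that $m\bar b(t_1)^2$ and $m|\mathcal E(t_1)-\mathcal E(0)|$ are $O(\sqrt m)$. Therefore
$$m\big(\mathcal E(t)-\mathcal E(0)\big)\ge0.79\,p\,t-O(\sqrt m).$$
Since $p\to M/A^3>0$, this proves Theorem 2 (ii). ∎

### A.5 Proof of Theorem 3

Since $n=o(m^{1/4})$, Section A.3 applies with any small fixed $\varepsilon$. We first show that w.h.p., for all $v$ and almost every $t$,
$$\|(K_t-\bar K)v\|_+\lesssim\sqrt\varepsilon\,\|v\|_-.\tag{18}$$
Consider $\frac1m\sum_j|\langle v,\psi_j(t)-\psi_j(0)\rangle|^2$.

- Settled neurons contribute $O(\kappa^2\|v\|_-^2)$, by (6), (G2) and Lemma 3 (b).
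- Exceptional neurons contribute $O(nm^{-2/5}\log m\,\|v\|_-^2)$, by (G4) and $\|v\|_*^2\le n\|v\|_-^2$. On $\{w_j=0\}$ we take $s_j=0$ here, which leaves (1) unchanged almost everywhere.
- If the kink of an unsettled neuron lies in $[-1,1]$, it is at or next to an input with $\chi_{ji}=1$. By (6), its term is $\lesssim\Theta_j^2\big(\|v\|_-^2+\sum_i\chi_{ji}(S_{i-1}(v)^2+S_i(v)^2)\big)$. By (G3), these neurons contribute $O(\varepsilon\|v\|_-^2)$.

Together with $Q(v)\asymp\|v\|_-$ and duality, this proves (18) with $K$ in place of $\bar K$. By (5), $\|K-\bar K\|_{-\to+}=O_{\mathbf P}(n^2/\sqrt m)=o_{\mathbf P}(1)$, so (18) follows.

The standard arc-cosine formulas give
$$\bar K(x,x')=\frac{|x-x'|}{2\pi}+(1+xx')\Big(1-\frac{|\arctan x-\arctan x'|}\pi\Big)=-\frac{|x-x'|}{2\pi}+K^{\rm s}(x,x').$$
Here $K^{\rm s}$ is $1+xx'$ plus $|x-x'|^3$ times a smooth function. Thus the first two derivatives of $x\mapsto\langle v,K^{\rm s}(x,\cdot)\rangle$ are $O(\|v\|_-)$. Consequently
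$$\frac\pi{h_k}\Delta_k(\bar Kv)=S_k(v)+\gamma_k,$$
where the sequence $(\gamma_k)$ has maximum and total variation $O(\|v\|_-)$.

Use this with $v=r$, together with Lemma 1, (4), (5), (18) and $\|f_t\|_\infty\le\sqrt n\|f_t\|$. We obtain
$$\Big|\frac{\mathrm d}{\mathrm dt}\big(|b|^2-\pi D(f_t)\big)\Big|\lesssim(\sqrt n+\sqrt\varepsilon\,n)\|f_t\|\|r\|_-.$$
By (10), the integral over $[0,\infty)$ is $O((n^{3/2}+\sqrt\varepsilon n^2)Y)$. As $\varepsilon$ is arbitrary and $D(f_0)=O_{\mathbf P}(1)$, it remains to prove that $\sup_t\sqrt m|\bar b(t)|=o_{\mathbf P}(n)$.

Put $\sigma_t=\frac1m\sum_j\sigma(z_j(\cdot,t))$ and $\bar\sigma=\mathbf E[\sigma_0]$. By (5) and Theorem 2 (i), $\sup_t\|\sigma_t-\bar\sigma\|_+=O_{\mathbf P}(n^2/\sqrt m)$. Hence, uniformly in $t$,
$$\sqrt m\big(\bar b(t)-\bar b(0)\big)=-\int_0^t\langle r(s),\sigma_s\rangle\,\mathrm ds=-\langle u(t),\bar\sigma\rangle+o_{\mathbf P}(n).$$

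Let $\mathcal H$ be the reproducing kernel Hilbert space of $\bar K$ on $[-1,1]$. It contains $\bar\sigma=\mathbf E[\psi_1(0)\cdot(0,0,1)]$. By (10), the functionals $\langle u(t),\cdot\rangle$ have norm $O_{\mathbf P}(n)$ on $\mathcal H$, uniformly in $t$. Integrating $\dot r=-K_tr$ and using (18) gives
$$\sup_t\max_i|\langle u(t),\bar K(x_i,\cdot)\rangle|=o_{\mathbf P}(n).$$
The inputs become dense and $\bar K$ is continuous, so the same holds for $\bar K(\xi,\cdot)$ with any fixed $\xi\in[-1,1]$. These functions span a dense subspace of $\mathcal H$. Therefore $\sup_t|\langle u(t),\bar\sigma\rangle|=o_{\mathbf P}(n)$. ∎
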